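# Tight Tail-Bound Analysis of Bandit Learning with Two Fixed Swapping Reward Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail bound on the regret measures how reliable a bandit algorithm is. Lehre and Lin (2024) studied a two-armed problem in which a good reward distribution $P$ and a bad one $Q$, both on $[0,1]$, swap $L$ times in $T$ rounds. They bounded the regret of the algorithm RWAB by $O(u^2\sqrt{LT})$ with probability $1-e^{-u}$. We determine how far any algorithm can improve this bound. For fixed $P,Q$ with $\mathrm{KL}(Q\|P)<\infty$, for $1\le L=o(T)$ and for $1\le u=o(T)$, the best possible bound is
$$(1+o(1))\inf_{0<\kappa\le 1}\frac{\kappa L\ln(T/L)+u}{\lambda_\kappa},$$
where $\lambda_\kappa$ is the root of an explicit equation. With one good arm and a fixed number $K-1$ of identical bad arms, the same formula holds with $\kappa\le 1/(K-1)$.

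The lower bound holds even if $P$ and $Q$ are known. One random-walk algorithm, which knows $P,T,L$ but neither $Q$ nor $u$, matches it at all these confidence levels simultaneously. For two arms and unknown distributions, an algorithm given $T,L,u$ comes within a constant factor. If $L\to\infty$, the optimal leading constant is attainable without knowing the distributions exactly when $u=o(L\ln(T/L))$.

## 1 Introduction

The expected regret of a bandit algorithm says little about a single run. A user who runs the algorithm once needs a level that the regret exceeds only with a small prescribed probability. Drift analysis is well suited to such guarantees, because it turns one-step estimates into exponential tail bounds [Hajek, 1982].

Lehre and Lin [2024] applied their drift theorems to a non-stationary bandit problem in which two fixed reward distributions swap from time to time. They gave a tail bound for Random Walk with Asymmetric Boundaries (RWAB), an algorithm of Larcher et al. [2023]. Their experiments suggested that the bound is loose. They asked for more precise bounds, and proposed using random walks to design an optimal bandit algorithm.

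To assess any such improvement, one needs the best tail that an arbitrary algorithm can have in this model. We compute it, including the leading constant, and show that a random-walk algorithm attains it when the good distribution is known.

### 1.1 Related Works

If changes are unrestricted, then an arm can improve unnoticed, and regret of order $\sqrt T$ is unavoidable [Garivier and Moulines, 2011]. If every change affects every arm and changes are well separated, then logarithmic expected regret is possible [Mukherjee and Maillard, 2019]. A logarithmic rate is therefore not new in itself. Our subject is the optimal tail, and we assume no separation between changes.

For stationary bandits, algorithms that optimise the expectation have heavy regret tails [Fan and Glynn, 2021; Simchi-Levi et al., 2023; Panda and Agrawal, 2026]. Information about the best arm helps [Bubeck et al., 2013]. In particular, Salomon and Audibert [2014] obtain good tails by playing the arm with the least evidence against its being optimal. Our algorithm combines their idea with the capped statistic of CUSUM [Page, 1954] and the bookkeeping of deficit round robin [Shreedhar and Varghese, 1996].

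The closest quantitative result that we know concerns the detection of one change in a passively observed stream. Huang and Veeravalli [2024] bound the high-probability delay by a Chernoff-type infimum, and prove a lower bound of the same order in $\ln T$. In our problem the algorithm chooses what to observe, and must recover from its own false alarms. This is what restricts the range of $\kappa$.

Our lower bounds use three classical ideas. These are hiding a change in one of many windows [Lai, 1998; Garivier and Moulines, 2011], the tilted distributions of hypothesis testing [Blahut, 1974], and the change of measure of Lai and Robbins [1985].

### 1.2 Our Contributions

Our main result identifies the optimal regret at confidence $1-e^{-u}$ up to a factor $1+o(1)$ (Corollary 2). It assumes a fixed number of arms, fixed $P,Q$ with $\mathrm{KL}(Q\|P)<\infty$, and $L,u\ge1$ that are both $o(T)$. It covers both the realised regret used by Lehre and Lin and the pseudo-regret. The lower bound applies to every algorithm (Theorem 1), and the matching algorithm needs only $P$, $T$ and $L$ (Theorem 3). To our knowledge, no such result was available for a bandit problem with changes.

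For two arms, we then remove the knowledge of $P$, giving the algorithm $u$ instead. This costs at most a constant factor, and nothing to first order when $u=o(L\ln(T/L))$ (Theorem 4). For larger $u$ and $L\to\infty$, a first-order loss is unavoidable (Theorem 5). We do not determine its exact size.

Finally, for fixed distributions and $u=o(\sqrt{LT})$, we show that RWAB misses the optimum by an unbounded factor (Theorem 6).

## 2 Preliminaries

Let $P,Q$ be distributions on $[0,1]$ with means $\mu_P>\mu_Q$, and put $\Delta=\mu_P-\mu_Q$. We write KL for the Kullback–Leibler divergence. Pseudo-code is in Appendix A and proofs are in Appendix B.

**Definition 1** (Swap bandit). There are $K\ge2$ arms and $T$ rounds. A *schedule*, fixed in advance, names one *good* arm in each round, and the good arm changes at most $L$ times. In each round the good arm has a reward with law $P$, and every other arm has a reward with law $Q$. All rewards are independent. A possibly randomised algorithm, which does not know the schedule, pulls one arm per round and sees only its reward.

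The model of Lehre and Lin is the case $K=2$.

A pull is *bad* if the pulled arm is not good. Let $N$ be the number of bad pulls. We may draw the rewards in advance. The $i$-th good pull returns $G_i\sim P$. The $i$-th bad pull returns $Y_i\sim Q$, while the good arm has the unseen reward $X_i\sim P$. All these variables are independent.

**Definition 2** (Regret and its quantile). Let
$$\mathcal R=\sum_{i=1}^N c(X_i,Y_i),$$
where $c(x,y)=x-y$ for the *realised regret* and $c\equiv\Delta$ for the *pseudo-regret*. For an algorithm $\mathcal A$, let
$$q_{\mathcal A}(u)=\inf\{x:\Pr(\mathcal R>x)\le e^{-u}\text{ for every schedule}\}.$$

All our theorems hold for both choices of $c$. Write $c_i=c(X_i,Y_i)$. These variables have mean $\Delta$, so the strong law of large numbers gives, for fixed $\varepsilon>0$,
$$\Pr\Big(\sum_{i\le j}c_i>(1-\varepsilon)\Delta j\ \text{ for all }j\ge m\Big)\to1\qquad(m\to\infty).\tag{1}$$

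Put $H=L\ln(T/L)$. Our asymptotic results use the following condition.

**(S)** $K,P,Q$ are fixed, $D:=\mathrm{KL}(Q\|P)<\infty$, $T\to\infty$, and $1\le L=o(T)$.

For example, $D$ is finite for Bernoulli rewards with means in $(0,1)$. Under (S), asymptotic notation may depend on $K,P,Q$, but never on the algorithm or the schedule.

Suppose $D<\infty$. Let $\ell=dQ/dP$, and define
$$g_\lambda(y)=\int e^{\lambda c(x,y)}\,dP(x),\qquad \Phi(\kappa,\lambda)=\int(\ell g_\lambda)^{1/(1+\kappa)}\,dP .$$

**Lemma 1.** *For $\kappa\in(0,1]$, the equation $\Phi(\kappa,\lambda)=1$ has a unique positive root $\lambda_\kappa$, and $\Phi(\kappa,\lambda)<1$ for $0\le\lambda<\lambda_\kappa$. With $\lambda_0=0$, the map $\kappa\mapsto\lambda_\kappa$ is continuous on $[0,1]$.*

**Definition 3** (Frontier). Let $\kappa^*=1/(K-1)$, $\lambda^*=\lambda_{\kappa^*}$, and
$$F(H,u)=\inf_{0<\kappa\le\kappa^*}\frac{\kappa H+u}{\lambda_\kappa}.$$

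### 2.1 Previous Works and Discussion

The bound of Lehre and Lin states that, for $\varepsilon\ge1$, the regret of RWAB exceeds $480\varepsilon(L+\sqrt{LT})$ with probability at most $2e^{-\sqrt\varepsilon/e}$. For $u\ge1$, this reads
$$q_{\mathrm{RWAB}}(u)=O(u^2\sqrt{LT}).\tag{2}$$

They compare (2) with the minimax lower bound $\Omega(\sqrt{LT})$. That lower bound uses a gap which shrinks like $\sqrt{L/T}$, whereas their analysis treats the gap as a constant. It therefore leaves open the optimal regret for fixed distributions, as well as its dependence on $u$.

## 3 A Tilting Method for Lower Bounds

An algorithm suffers large regret when the bad arms happen to resemble the good arm. We first describe the most likely way for this to occur.

For $\kappa\in[0,1]$ and $\lambda=\lambda_\kappa$, define distributions $W_\kappa$ and $V_\kappa$ by
$$\frac{dW_\kappa}{dP}=(\ell g_\lambda)^{1/(1+\kappa)},\qquad \frac{dV_\kappa}{dP}(x)=\frac{e^{\lambda c(x,y)}}{g_\lambda(y)}.$$
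For both choices of $c$, the second ratio does not depend on $y$. Put
$$\alpha_\kappa=\mathrm{KL}(W_\kappa\|P),\quad \beta_\kappa=\mathrm{KL}(W_\kappa\|Q)+\mathrm{KL}(V_\kappa\|P),\quad \gamma_\kappa=\int c\,d(V_\kappa\otimes W_\kappa).$$

Suppose that the pairs $(X_i,Y_i)$ look like samples from $V_\kappa\otimes W_\kappa$. Informally, each bad pull then gives evidence $\alpha_\kappa$ against the pulled arm, costs a factor $e^{-\beta_\kappa}$ in probability, and adds $\gamma_\kappa$ to the regret.

**Lemma 2.** *Let $D<\infty$. The functions $\alpha_\kappa,\beta_\kappa,\gamma_\kappa$ are finite and continuous on $[0,1]$. They satisfy $\alpha_\kappa,\gamma_\kappa>0$ and $(\alpha_0,\beta_0,\gamma_0)=(D,0,\Delta)$. For all $\kappa,\kappa'\in[0,1]$,*
$$\lambda_{\kappa'}\gamma_\kappa\le\kappa'\alpha_\kappa+\beta_\kappa,\qquad\text{with equality if }\kappa'=\kappa.\tag{3}$$

This describes the shape of the frontier. Let $\theta^*=\beta_{\kappa^*}/\alpha_{\kappa^*}$.

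**Corollary 1.** *Let $D<\infty$ and $H,u\ge0$. Then:*

1. $(\Delta/D)(H+u)\le F(H,u)\le(H+u)/\lambda^*$.
2. $F(H,u)=(1+o(1))\Delta H/D$ *as* $u/H\to0$.
3. $F(H,u)=(\kappa^*H+u)/\lambda^*$ *whenever* $u\ge\theta^*H$.

Fix $\kappa$. Let $\Pr^{n,m}$ be the law in which $G_1,\dots,G_n$ have distribution $W_\kappa$, the pairs $(X_i,Y_i)$ with $i\le m$ have distribution $V_\kappa\otimes W_\kappa$, and everything else is unchanged. The next lemma transfers statements from this law to the true one.

**Lemma 3.** *Let $D<\infty$, and fix $\kappa\in[0,1]$ and $\eta>0$. As $m\to\infty$,*
$$\Pr\big(\mathcal R>(\gamma_\kappa-\eta)m\big)\ge\big({\Pr}^{n,m}(N\ge m)-o(1)\big)\,e^{-n\alpha_\kappa-m\beta_\kappa-\eta m}.$$
*This is uniform in $0\le n\le m$, the horizon, the algorithm and the schedule. The schedule may be drawn at random, independently of the rewards.*

It remains to force many bad pulls under the tilted law. We use two mechanisms.

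### 3.1 Changes Stay Hidden

An algorithm that reacts quickly to every suspected change raises too many false alarms. Each change therefore costs about $\ln(T/L)/\alpha_\kappa$ bad pulls.

**Lemma 4.** *Assume (S). Fix $\kappa\in[0,1]$ and $\varepsilon\in(0,1)$, and let $m=\lfloor(1-\varepsilon)H/\alpha_\kappa\rfloor$. Consider a play of at least $T/2$ rounds, with any prescribed good arm just before its start. There is a random schedule with $L$ changes under which every algorithm satisfies $\Pr^{0,m}(N\ge m)=1-o(1)$.*

### 3.2 All Arms Look Alike

The second mechanism needs no change. If all arms look the same, then the good arm may be the one that is pulled least. One tilted good pull then accompanies $K-1$ bad pulls, which explains the value $\kappa^*=1/(K-1)$.

**Lemma 5.** *Let $D<\infty$, $\kappa\in[0,1]$ and $m=(K-1)n$. For every algorithm playing at least $Kn$ rounds, some constant schedule satisfies $\Pr^{n,m}(N\ge m)\ge1/K$.*

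For $u\le\theta^*H$, the first mechanism suffices, with a tilt that depends on $u/H$. Beyond this point we keep the tilt at $\kappa^*$ and spend the remaining probability on the second mechanism.

**Theorem 1.** *Assume (S) and $1\le u=o(T)$. Every algorithm $\mathcal A$, even one that knows $P,Q,T,L$ and $u$, satisfies*
$$q_{\mathcal A}(u)\ge(1-o(1))F(H,u).$$

## 4 A Drift Method for Matching Upper Bounds

Our algorithm, *Credit Walk* (Algorithm 1), has a block length $b$ and a test $S:[0,1]^b\to(0,\infty)$. Large values of $S$ are evidence against $P$.

Every arm has a credit, initially zero. The algorithm plays the lowest-numbered arm with positive credit for $b$ rounds. It subtracts $\ln S$ from that credit, and caps the result at
$$h=\ln\big(e+T/(bL)\big).$$
Whenever no credit is positive, all credits increase by one.

### 4.1 A General Tail Bound

**Theorem 2.** *Let $L\ge1$, $0<\kappa<\kappa^*$ and $\lambda,B>0$. Suppose that*

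- **(A1)** $\mathrm E\big(S(G_1,\dots,G_b)\big)\le1$;
- **(A2)** $\mathrm E\big(e^{\lambda(c_1+\dots+c_b)}S(Y_1,\dots,Y_b)^{-\kappa}\big)\le1$;
- **(A3)** $\ln S\le B$ *and* $\lambda b\sup|c|\le B$.

*Put $C=e/(1-e^{\kappa(K-1)-1})$. If Credit Walk runs for at most $T$ rounds, then for every schedule and every $u\ge0$,*
$$\Pr\big(\lambda\mathcal R>\kappa Lh+(5B+3C)L+u\big)\le e^{-u}.$$

The proof uses the potential
$$\phi_a(Z)=\big(1+Ce^{-Z_a}\big)\exp\Big(\kappa\sum_{a'\ne a}Z_{a'}\Big),\tag{4}$$
where $Z$ is the vector of credits and $a$ is the good arm. When all credits rise, the good arm must compensate for $K-1$ bad arms. This is possible when $\kappa(K-1)<1$, the same threshold as in the lower bound.

### 4.2 One Test Attains the Whole Frontier

Let $f_1,f_2,\dots$ list all polynomials with rational coefficients that are positive on $[0,1]$. Pad the list with copies of the constant $1$, so that $1/i\le f_i\le i$ on $[0,1]$. Define
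$$S(r_1,\dots,r_b)=\frac1b\sum_{i=1}^b\prod_{j=1}^b\frac{f_i(r_j)}{z_i},\qquad\text{where }\ 0\le z_i-\int f_i\,dP\le\frac2b .\tag{5}$$
If $P$ is known, take $z_i=\int f_i\,dP$. The slack is for use in Section 5.

**Theorem 3.** *Assume (S), and let $b\to\infty$ with $b\ln b=o(\ln(T/L))$. Run Credit Walk with test (5) for at most $T$ rounds. For each fixed $\varepsilon>0$ and all sufficiently large $T$,*
$$\Pr\big(\mathcal R>(1+\varepsilon)F(H,u)\big)\le e^{-u}$$
*holds for every $u\ge0$, every schedule and every admissible choice of the $z_i$.*

One may take $b=\lceil\sqrt{\ln(T/L)}\rceil$. Theorems 1 and 3 together give our main result.

**Corollary 2.** *Assume (S) and $1\le u=o(T)$. Then*
$$\inf_{\mathcal A}q_{\mathcal A}(u)=(1+o(1))F(H,u).$$
*One algorithm, depending only on $K,P,T,L$, attains this value for all such $Q$ and $u$, and for both notions of regret.*

By Corollary 1, the optimal tail decays at rate $\lambda^*$ once $u\ge\theta^*H$. For the pseudo-regret,
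$$\Delta\lambda^*=-\frac K{K-1}\ln\int\ell^{\,1-1/K}\,dP,$$
which is the Rényi divergence of order $1/K$ of $P$ from $Q$.

## 5 Applications to Unknown Reward Distributions

In this section $K=2$. We learn a test before running Credit Walk. The learning phase (Algorithm 2) compares the arms in many short trials and takes medians, as in the median-of-means method. The changes can spoil at most $L$ trials.

### 5.1 Learning the Test

**Theorem 4.** *Let $K=2$, $1\le L\le T$ and $u\ge1$. Each of the following is achieved by an algorithm $\mathcal A$ that is given only $T,L,u$.*

*(a) For all $P,Q$ on $[0,1]$ with $\Delta>0$, and with an absolute implied constant,*
$$q_{\mathcal A}(u)=O\Big(\min\Big\{\frac{L\ln(e+T\Delta^2/L)+u}{\Delta},\ \sqrt{T(L+u)}\Big\}\Big).$$

*(b) Under (S), if $u=o(H)$, then $q_{\mathcal A}(u)\le(1+o(1))F(H,u)$.*

Under (S), the bound in (a) is $O(F(H,u))$. For every gap, it also replaces the order $u^2\sqrt{LT}$ in (2) by at most $\sqrt{T(L+u)}$. Unlike RWAB, these algorithms take $u$ as an input.

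### 5.2 The Price of Not Knowing the Good Distribution

An algorithm that does not know $P$ must rule out that the apparently worse arm is in fact the better one. This cost is added to the frontier.

**Theorem 5.** *Assume (S), $K=2$, $L\to\infty$, $u\to\infty$ and $u=o(T)$. Fix $P'$ on $[0,1]$ with $\mu_{P'}>\mu_P$ and $D':=\mathrm{KL}(Q\|P')<\infty$. Suppose that $q_{\mathcal A}(u)=o(T)$ when the good and bad distributions are $(P',P)$. Then, when they are $(P,Q)$,*
$$q_{\mathcal A}(u)\ge(1-o(1))\Big(F(H,u)+\frac{\Delta u}{D'}\Big).$$

A suitable $P'$ always exists. Indeed, (S) excludes that $P$ is the point mass at $1$, so we may take the equal mixture of $P$ and that point mass.

If $u=\Omega(H)$, the extra term is $\Omega(F(H,u))$. Hence, for $L\to\infty$, the condition $u=o(H)$ in Theorem 4(b) is necessary.

## 6 Applications to Regret Analysis of RWAB

RWAB keeps a preferred arm. At each decision it tosses a coin with success probability $\sqrt{L/T}$. On failure, it pulls the preferred arm. On success, it starts a Challenge, which pulls the two arms in pairs, at least once each. Only a Challenge can change the preferred arm. We count each pull as a round.

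**Theorem 6.** *Assume (S), $K=2$ and $1\le u=o(\sqrt{LT})$. For all sufficiently large $T$,*
$$q_{\mathrm{RWAB}}(u)\ge\frac{\Delta}{16}(L+u)\sqrt{T/L}.$$

This exceeds the optimum by a factor $\Omega(\sqrt{T/L}/\ln(T/L))$, so no sharper analysis of RWAB can reach the frontier. There is no conflict with the minimax optimality of its expected regret, which concerns the worst choice of distributions.

As an illustration, take the instance in Lehre and Lin's experiments, with two Bernoulli arms of means $0.8$ and $0.2$. Here $\Delta/D=1/\ln4$. For the realised regret, $\lambda^*$ solves
$$0.4\sqrt{0.2+0.8e^\lambda}\,(1+e^{-\lambda/2})=1.$$
The resulting constants, rounded, are as follows.

| | $F$ for $u=o(H)$ | $\theta^*$ | $\lambda^*$ | $F$ for $u\ge\theta^*H$ |
|---|---|---|---|---|
| Realised regret | $0.72\,H$ | $0.31$ | $1.036$ | $0.97\,(H+u)$ |
| Pseudo-regret | $0.72\,H$ | $1$ | $0.744$ | $1.34\,(H+u)$ |

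These are asymptotic values, and we make no claim about their accuracy at small horizons.

## 7 Conclusion

We have determined, to first order, the best tail bound for swap bandits with fixed distributions of finite divergence and with $L,u=o(T)$. At moderate confidence, it is governed by the delay in noticing changes. At higher confidence, the additional regret comes from runs in which all arms look alike. A capped random walk that knows the good distribution is optimal in both regimes.

Two questions remain. For unknown distributions and $u=\Omega(H)$, Theorems 4 and 5 leave a constant-factor gap. It would also be useful to find the frontier when the bad arms have different distributions.

## References

- R. Blahut. Hypothesis testing and information theory. *IEEE Trans. Inf. Theory*, 1974.
- S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
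- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- Y.-H. Huang and V. Veeravalli. High probability latency quickest change detection over a finite horizon. arXiv:2408.05817, 2024.
- T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 1998.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- M. Larcher, R. Meier and A. Steger. A simple optimal algorithm for the 2-arm bandit problem. *SOSA*, 2023.
- P. K. Lehre and S. Lin. Concentration tail-bound analysis of coevolutionary and bandit learning algorithms. *IJCAI*, 2024. arXiv:2405.04480.
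- S. Mukherjee and O.-A. Maillard. Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits. arXiv:1905.13159, 2019.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
- S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.
- A. Salomon and J.-Y. Audibert. Robustness of stochastic bandit policies. *Theor. Comput. Sci.*, 2014. Preprint arXiv:1107.4506.
- M. Shreedhar and G. Varghese. Efficient fair queuing using deficit round-robin. *IEEE/ACM Trans. Netw.*, 1996.
- D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv preprint, 2023.

## A Pseudo-Code of Algorithms

Every procedure stops when the horizon is reached.

**Algorithm 1: Credit Walk**$(b,S)$

1. Set $h=\ln(e+T/(bL))$, and set $Z_a=0$ for every arm $a$.
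2. While all credits are at most $0$, add $1$ to every credit.
3. Let $a$ be the lowest-numbered arm with $Z_a>0$. Pull it $b$ times, observing $r_1,\dots,r_b$.
4. Set $Z_a\leftarrow\min\{h,\ Z_a-\ln S(r_1,\dots,r_b)\}$, and go to step 2.

**Algorithm 2: Calibrate**$(s,M)$

1. Perform $M$ *trials*. In each trial, pull arm 1 $s$ times and then arm 2 $s$ times.
2. In each trial, call the sample with the larger mean *upper* and the other *lower*, breaking ties arbitrarily.

## B Omitted Proofs

### Proof of Lemma 1

Since $|c|\le1$, the integrand of $\Phi$ is at most $e^\lambda\max\{1,\ell\}$. Hence $\Phi$ is jointly continuous on $[0,1]\times[0,\infty)$. It is convex in $\lambda$, because $g_\lambda(y)$ is log-convex in $\lambda$.

Let $\kappa>0$. As $\ell$ is not constant, strict Jensen's inequality gives $\Phi(\kappa,0)<1$. Also,
$$g_\lambda(y)\ge\exp\Big(\lambda\int c(x,y)\,dP(x)\Big).$$
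The integral has $Q$-mean $\Delta$, so it is at least $\Delta/2$ on a set of positive $Q$-measure. Thus $\Phi(\kappa,\lambda)\to\infty$ as $\lambda\to\infty$. By convexity there is a unique positive root, with $\Phi<1$ before it and $\Phi>1$ after it.

For $\kappa=0$ and $\lambda>0$, we have $\Phi(0,\lambda)=\mathrm E(e^{\lambda c_1})\ge e^{\lambda\Delta}>1$. These strict signs and the continuity of $\Phi$ imply the continuity of $\lambda_\kappa$ on $[0,1]$. ∎

### Proof of Lemma 2

Write $w,v$ for the densities of $W_\kappa,V_\kappa$ with respect to $P$. By their definitions, $P\otimes Q$-almost surely,
$$\lambda_\kappa c(x,y)=\kappa\ln w(y)+\ln\frac{w(y)}{\ell(y)}+\ln v(x).\tag{6}$$

The roots $\lambda_\kappa$ are bounded, and $w\le e^{\lambda_\kappa}\max\{1,\ell\}$. So, uniformly in $\kappa$, the density $v$ is bounded, and both $w$ and $|w\ln w|$ are $O(1+\ell\ln^+\ell)$. This last function is $P$-integrable because $D<\infty$. By dominated convergence, $\alpha_\kappa$ and $\gamma_\kappa$ are finite and continuous.

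Integrating (6) against $V_\kappa\otimes W_\kappa$ gives equality in (3) for $\kappa'=\kappa$. Hence $\beta_\kappa$ is also finite and continuous. The values at zero follow from $W_0=Q$ and $V_0=P$.

Suppose $\alpha_\kappa=0$. Then $\ell=1/g_{\lambda_\kappa}$ holds $P$-almost surely. This function is non-decreasing for both choices of $c$, so $\mu_Q\ge\mu_P$, a contradiction. Thus $\alpha_\kappa>0$. The equality in (3) then gives $\gamma_\kappa>0$ for $\kappa>0$.

Finally, let $w',v'$ be the densities for $\kappa'$. Identity (6) for $\kappa'$ can be written as
$$\lambda_{\kappa'}c=\kappa'\ln w+\ln\frac w\ell+\ln v+(1+\kappa')\ln\frac{w'}w+\ln\frac{v'}v .$$
Integrate against $V_\kappa\otimes W_\kappa$. The last two terms have non-positive integrals by Jensen's inequality, which proves (3). ∎

### Proof of Corollary 1

Taking $\kappa=0$ in (3) gives $\lambda_{\kappa'}\le\kappa'D/\Delta$, which implies the lower bound in part 1. The upper bound follows by choosing $\kappa^*$ in Definition 3.

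The equality in (3) gives $\kappa/\lambda_\kappa\le\gamma_\kappa/\alpha_\kappa$, and the right side tends to $\Delta/D$ as $\kappa\to0$. Together with part 1, this proves part 2.

For part 3, let $0<\kappa'\le\kappa^*$ and apply (3) with $\kappa=\kappa^*$. This gives
$$\lambda_{\kappa'}\le\lambda^*\qquad\text{and}\qquad\frac{\kappa'+\theta^*}{\lambda_{\kappa'}}\ge\frac{\gamma_{\kappa^*}}{\alpha_{\kappa^*}},$$
with equality in both at $\kappa'=\kappa^*$. So, for $u\ge\theta^*H$, the infimum is attained at $\kappa^*$, and
$$F(H,u)=\frac{\kappa^*H+u}{\lambda^*}=\frac{\gamma_{\kappa^*}H}{\alpha_{\kappa^*}}+\frac{u-\theta^*H}{\lambda^*}.\tag{7}$$
∎

### Proof of Lemma 3

We drop the subscript $\kappa$. Let $\Lambda=\ln(d\Pr^{n,m}/d\Pr)$. Under $\Pr^{n,m}$, it is the sum of $n$ i.i.d. terms of mean $\alpha$ and $m$ i.i.d. terms of mean $\beta$. Each of the following events has $\Pr^{n,m}$-probability $1-o(1)$, uniformly in $n\le m$:
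$$\Lambda\le n\alpha+m\beta+\eta m,\qquad\sum_{i\le m}c_i>(\gamma-\eta/2)m,\qquad\inf_{j\ge m}\sum_{m<i\le j}c_i\ge-\eta m/2 .$$
The first two statements follow from the strong law. The third holds because a random walk with positive mean has an almost surely finite infimum. None of the three events involves the algorithm or the schedule.

Let $A$ be their intersection with $\{N\ge m\}$. On $A$ we have $\mathcal R>(\gamma-\eta)m$. Moreover,
$$\Pr(A)\ge e^{-n\alpha-m\beta-\eta m}\,{\Pr}^{n,m}(A).$$
∎

### Proof of Lemma 4

The event $\{N\ge m\}$ is decided before the $m$-th bad reward is seen. We may therefore assume that all bad rewards have law $W=W_\kappa$. Put
$$\alpha=\alpha_\kappa,\qquad\xi=\ln(T/L),\qquad k=\lfloor(1-\varepsilon/2)\xi/\alpha\rfloor,\qquad J=\lfloor T/(2Lk)\rfloor .$$

Divide the first $LJk$ rounds into $L$ epochs, each consisting of $J$ windows of $k$ rounds. In each epoch, choose a window uniformly and independently. At the start of this window, the good arm changes to the next arm in cyclic order.

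Fix an epoch, and condition on the history before it. Let $a$ be the good arm just before the epoch. Write $\Pr_j$ for the law with the change at window $j$, and $\Pr_0$ for the law with no change in this epoch.

Let $A_j$ be the event that, within the epoch, arms other than $a$ are pulled fewer than $k$ times before window $j$ and at least once in window $j$. At most $k$ of these events can occur together, so
$$\sum_{j=1}^J{\Pr}_0(A_j)\le k .$$
If the change is at window $j$ and the epoch has fewer than $k$ bad pulls, then $A_j$ occurs.

The event $A_j$ is decided as soon as an arm other than $a$ is chosen in window $j$. So it is a function of the earlier history, the algorithm's coins, and the $k$ rewards of arm $a$ in that window. Only these $k$ rewards have different laws under $\Pr_j$ and $\Pr_0$, namely $W$ and $P$.

Under $\Pr_j$, their log-likelihood ratio has mean $k\alpha\le(1-\varepsilon/2)\xi$. By the law of large numbers,
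$${\Pr}_j(A_j)\le e^{(1-\varepsilon/4)\xi}\,{\Pr}_0(A_j)+o(1),$$
uniformly in $j$, the history and the algorithm. Averaging over $j$, the epoch has fewer than $k$ bad pulls with probability at most
$$\frac kJe^{(1-\varepsilon/4)\xi}+o(1)=O(\xi^2e^{-\varepsilon\xi/4})+o(1)=o(1).$$

By Markov's inequality, with probability $1-o(1)$ this happens in at most $\varepsilon L/4$ epochs. In that case $N\ge(1-\varepsilon/4)Lk\ge m$ for large $T$. ∎

### Proof of Lemma 5

Run the algorithm with all rewards drawn from $W_\kappa$. In the first $Kn$ rounds, some arm is pulled at most $n$ times. So some fixed arm $a$ has this property with probability at least $1/K$. When it does, the $m$-th pull of the other arms precedes the $(n+1)$-st pull of $a$.

Now let $a$ be good throughout. Under $\Pr^{n,m}$, all rewards observed before the first of these two pulls are i.i.d. with law $W_\kappa$. Hence the $m$-th bad pull comes first with probability at least $1/K$. ∎

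### Proof of Theorem 1

Fix $\varepsilon\in(0,1/4)$. We show that, for large $T$, every algorithm has a schedule with
$$\Pr\big(\mathcal R>(1-3\varepsilon)F(H,u)\big)>e^{-u}.\tag{8}$$
By averaging, a random schedule suffices. By passing to subsequences, we may assume that $u/H\to\theta\in[0,\infty]$. Note that $H\to\infty$. In each case below, we drop the subscript of the chosen $\kappa$.

*Case 1: $\theta=0$.* Take $\kappa=0$ and $m=\lfloor(1-\varepsilon)H/D\rfloor$, so that $\Pr^{0,m}=\Pr$. By Lemma 4 and (1), we have $\mathcal R>(1-\varepsilon)\Delta m$ with probability $1-o(1)$. Since $e^{-u}\le1/e$, part 2 of Corollary 1 gives (8).

*Case 2: $0<\theta\le\theta^*$.* By continuity, some $\kappa\in(0,\kappa^*]$ satisfies $\beta/\alpha=\theta$. Apply Lemmas 3 and 4 with
$$n=0,\qquad m=\lfloor(1-\varepsilon)H/\alpha\rfloor,\qquad\eta=\varepsilon\min\{\beta,\gamma\}.$$
For large $T$, they give
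$$\Pr\big(\mathcal R>(1-\varepsilon)\gamma m\big)\ge\tfrac12e^{-(1-\varepsilon^2)\theta H}>e^{-u}.$$
By the equality in (3), we have $F(H,u)\le(\kappa H+u)/\lambda=(1+o(1))\gamma H/\alpha$. This gives (8).

*Case 3: $\theta>\theta^*$.* Take $\kappa=\kappa^*$ and $u'=u-\theta^*H$. Then $u'=\Theta(u)$, $H=O(u)$ and $u\to\infty$. Put
$$n=\Big\lfloor\frac{(1-\varepsilon)\kappa u'}{\lambda\gamma}\Big\rfloor,\qquad m_1=(K-1)n,\qquad m_2=\Big\lfloor\frac{(1-\varepsilon)H}\alpha\Big\rfloor .$$
By the equality in (3) and the definition of $\theta^*$,
$$n\alpha+m_1\beta=m_1\lambda\gamma\le(1-\varepsilon)u',\qquad m_2\beta\le(1-\varepsilon)\theta^*H .$$
Since $m_1+m_2=O(u)$, we can fix $\eta\in(0,\varepsilon\gamma]$ with $\eta(m_1+m_2)\le\varepsilon u/2$ for large $T$.

In the first $\lfloor T/2\rfloor$ rounds, use the constant schedule of Lemma 5. There are enough rounds because $Kn=O(u)=o(T)$. By Lemma 3, the regret of this half exceeds $(\gamma-\eta)m_1$ with probability at least
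$$\frac1{2K}e^{-(1-\varepsilon)u'-\eta m_1}.$$

In the remaining rounds, use the schedule of Lemma 4. Given any outcome of the first half, the continuation is again an algorithm. So, by Lemma 3, its regret exceeds $(\gamma-\eta)m_2$ with conditional probability at least
$$\tfrac12e^{-(1-\varepsilon)\theta^*H-\eta m_2}.$$

Multiplying the two bounds gives, for large $T$,
$$\Pr\big(\mathcal R>(1-\varepsilon)\gamma(m_1+m_2)\big)\ge\frac1{4K}e^{-(1-\varepsilon/2)u}>e^{-u}.$$
By (7), we have $\gamma(m_1+m_2)=(1-\varepsilon)F(H,u)-O(1)$. This gives (8). ∎

### Proof of Theorem 2

Only an arm with positive credit is played, so (A3) keeps all credits in $[-B,h]$. A credit can exceed $1$ only as a result of playing that arm, and the arm is then played until its credit is non-positive. Hence at most one credit exceeds $1$ at any time. Writing $\rho=\kappa(K-1)<1$, the potential (4) therefore satisfies
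$$e^{-B}\le\phi_a(Z)\le2Ce^{B+1+\kappa h}.\tag{9}$$

Step 2 never increases the potential. Indeed, when it applies, $y:=Ce^{-Z_a}\ge C$. One increment multiplies $\phi_a$ by
$$\frac{e^\rho+e^{\rho-1}y}{1+y},$$
which is at most $1$ because $(1-e^{\rho-1})y\ge e$.

Suppose the run has $n$ blocks, the last of which may be incomplete. For $0\le j<n$, define
$$U_j=e^{\lambda\mathcal R_j}\phi_{a_j}(Z^{(j)}).$$
Here $\mathcal R_j$ and $Z^{(j)}$ are the regret and the credits after $j$ blocks, and $a_j$ is the good arm in the first round of block $j+1$. Thus $U_0=1+C\le2C$.

Call block $j<n$ *quiet* if the good arm is constant from its first round through the first round of the next block. Quietness depends only on the schedule, and at most $L$ of these blocks are not quiet. Condition on the history before block $j$. There are three cases.

*A quiet block on the good arm $a$.* No regret is added, and the new credit satisfies $e^{-Z_a'}\le e^{-h}+e^{-Z_a}S$. By (A1), the conditional expectation of $U_j$ is at most $(1+Ce^{-h})U_{j-1}$.

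*A quiet block on a bad arm.* The potential is multiplied by at most $S^{-\kappa}$. By (A2), the conditional expectation of $U_j$ is at most $U_{j-1}$.

*A block that is not quiet.* By (A3) and (9), we have $U_j\le2Ce^{3B+1+\kappa h}U_{j-1}$.

The last block adds at most $B$ to $\lambda\mathcal R$, so (9) gives $e^{\lambda\mathcal R}\le e^{2B}U_{n-1}$. Also $(n-1)e^{-h}\le Te^{-h}/b\le L$. Combining these estimates,
$$\ln\mathrm E(e^{\lambda\mathcal R})\le2B+\ln(2C)+CL+L\big(\ln(2C)+3B+1+\kappa h\big).$$

As $C\ge e$, we have $1+2\ln(2C)\le2C$. Since $L\ge1$, the right side is at most $\kappa Lh+(5B+3C)L$. Markov's inequality completes the proof. ∎

### Proof of Theorem 3

Fix $0<\kappa<\kappa^*$ and $0<\lambda<\lambda_\kappa$. Consider the functional
$$\Psi(f)=\Big(\int f\,dP\Big)^\kappa\int g_\lambda f^{-\kappa}\,dQ .$$
For $f^*=(\ell g_\lambda)^{1/(1+\kappa)}$, Lemma 1 gives $\Psi(f^*)=\Phi(\kappa,\lambda)^{1+\kappa}<1$.

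We claim that some listed polynomial $f_i$ also has $\Psi(f_i)<1$. First truncate $f^*$ to the range $[1/t,t]$. The truncation is at most $1+f^*$, and its power $-\kappa$ is at most $1+(f^*)^{-\kappa}$. By dominated convergence, $\Psi$ remains below $1$ for large $t$. Next, approximate the truncation in $L^1(P+Q)$ by a continuous function with the same range. Finally, approximate that function uniformly by a rational polynomial. Since $x^{-\kappa}$ is Lipschitz away from zero, both approximations change $\Psi$ arbitrarily little. This proves the claim.

Test (5) satisfies (A1), because each normaliser is at least the corresponding integral. For (A2), let $b\ge i$ and keep only the $i$-th summand of $S$. The expectation in (A2) is then at most
$$b^\kappa\Big[\Big(\int f_i\,dP+\frac2b\Big)^\kappa\int g_\lambda f_i^{-\kappa}\,dQ\Big]^b,$$
which tends to zero. Every ratio in (5) is at most $b^2$, so (A3) holds with $B=2b\ln b$ for large $b$.

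We have $B=o(\ln(T/L))$ and $h\le(1+o(1))\ln(T/L)$. Theorem 2 therefore gives, simultaneously for all $u\ge0$,
$$\Pr\Big(\mathcal R>(1+o(1))\frac{\kappa H+u}\lambda\Big)\le e^{-u}.\tag{10}$$

It remains to choose $(\kappa,\lambda)$ uniformly in $u$. By Lemma 1, $F$ is the infimum of $(\kappa H+u)/\lambda$ over the pairs considered above. On the compact segment $\{H,u\ge0,\ H+u=1\}$, it is positive, concave and upper semicontinuous, and hence continuous.

The open sets on which $(\kappa H+u)/\lambda<(1+\varepsilon/2)F(H,u)$ cover this segment, so finitely many of them do. By homogeneity, the same finitely many pairs work for all $H,u$. Applying (10) to these pairs proves the theorem. ∎

### Proof of Theorem 4

Both parts use one observation about Calibrate. Suppose that $M\ge4L$ and that each change-free trial is *accurate*, in a sense specified below, independently with probability at least $1-e^{-6}$. If at most half of all trials are change-free and accurate, then at least $M/4$ change-free trials are inaccurate. This has probability at most
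$$2^Me^{-6M/4}\le e^{-M/2}.\tag{11}$$

**Part (a).** For $i=0,1,\dots$, stage $i$ runs Calibrate$(s_i,M_i)$ with
$$s_i=2^i,\qquad M_i=4\lceil L+u+j_i\rceil,\qquad j_i=\max\{0,\lceil\log_2(T/L)\rceil-i\}.$$
Let $\hat p,\hat q$ be medians of the upper and lower sample means, and put $d_i=2/\sqrt{s_i}$. Stop at the first stage with $\hat p-\hat q\ge4d_i$. Then run Credit Walk with $b=s_i$ and the following test: $S=e$ if the block mean is below $\tau=(\hat p+\hat q)/2$, and $S=1/e$ otherwise.

*Accuracy.* Call a change-free trial accurate if both sample means are within $d_i$ of their expectations. By Hoeffding's inequality, this fails with probability at most $4e^{-8}<e^{-6}$. In an accurate trial, the upper and lower means are within $d_i$ of $\mu_P$ and $\mu_Q$, respectively.

A stage with $j_i=0$ needs more than $T$ rounds, so completed stages have distinct positive values of $j_i$. By (11), except with probability
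$$\sum_{j\ge1}e^{-2(L+u+j)}\le e^{-u}/4,$$
every completed stage satisfies $|\hat p-\mu_P|\le d_i$ and $|\hat q-\mu_Q|\le d_i$. Assume this from now on, and put
$$A=L\ln(e+T\Delta^2/L)+u.$$

*Cost of calibration.* Let $i^*$ be the first index with $s_{i^*}\ge144/\Delta^2$. Then $\Delta\ge6d_{i^*}$, so no later stage is started. We have $s_{i^*}<288/\Delta^2$ and $j_{i^*}=O(\ln(e+T\Delta^2/L))$. Also $j_i\le j_{i^*}+i^*-i$ for $i\le i^*$. Calibration therefore takes at most
$$\sum_{i\le i^*}2s_iM_i=O(A/\Delta^2)$$
rounds.

*Cost of Credit Walk.* If calibration stops at stage $i$, then $\mu_Q+d_i\le\tau\le\mu_P-d_i$. Hence $16/\Delta^2\le b<288/\Delta^2$. Moreover, the mean of $b$ samples from $P$ or from $Q$ falls on the wrong side of $\tau$ with probability at most $e^{-8}$.

Apply Theorem 2 with $c\equiv\Delta$, $\kappa=1/2$, $\lambda=1/(4b\Delta)$ and $B=1$. Condition (A3) is immediate. Conditions (A1) and (A2) hold because
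$$e^{-1}+e^{-7}<1\qquad\text{and}\qquad e^{1/4}\big(e^{-1/2}+e^{-15/2}\big)<1.$$
So, except with probability $e^{-u-2}$, Credit Walk makes $O(b(Lh+u))=O(A/\Delta^2)$ bad pulls.

*From bad pulls to regret.* On these events, $N\le m$ for a deterministic integer $m\le T$ with $m=O(A/\Delta^2)$. By Hoeffding's maximal inequality, except with probability $e^{-u-1}$,
$$\max_{j\le m}\sum_{i\le j}c_i\le\Delta m+\sqrt{2m(u+1)} .$$
The three failure probabilities sum to less than $e^{-u}$. Since $1\le u\le A$, the right side is $O(A/\Delta)$. This is the first bound.

For the second bound, note that $\sqrt{2m(u+1)}=O(\sqrt{Tu})$. If $\Delta\le\sqrt{(L+u)/T}$, then $\Delta m\le\sqrt{T(L+u)}$. Otherwise $x:=\Delta\sqrt{T/L}\ge1$, and
$$\frac A\Delta\le\sqrt{LT}\,\frac{\ln(e+x^2)}x+\sqrt{Tu}=O\big(\sqrt{T(L+u)}\big).$$

**Part (b).** Run Calibrate$(s,M)$ once, and then run Credit Walk with test (5), where
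$$s=\big\lceil\sqrt{H/(L+u)}\big\rceil,\qquad M=4\lceil L+u\rceil,\qquad b=\lceil s^{1/6}\rceil .$$
For $i\le b$, let $z_i$ be $1/b$ plus a median, over the trials, of the average of $f_i$ on the upper sample.

Since $L+u=o(H)$, we have $s,b\to\infty$ and $2sM=o(H)$. As $s\le\lceil\sqrt{\ln(T/L)}\rceil$, we also have $b\ln b=o(\ln(T/L))$.

Call a change-free trial accurate if its upper sample comes from the good arm and, for every $i\le b$, the average of $f_i$ on that sample is within $1/b$ of $\int f_i\,dP$. By Chebyshev's inequality, this fails with probability $O(1/(s\Delta^2)+b^5/s)=o(1)$.

By (11), for large $T$ the $z_i$ are admissible in (5), except with probability $e^{-M/2}\le e^{-u-2}$. Conditionally on admissible values, apply Theorem 3 at level $u+1$. Calibration adds only $o(H)$ to the regret, so
$$q_{\mathcal A}(u)\le o(H)+(1+o(1))F(H,u+1)=(1+o(1))F(H,u),$$
by part 2 of Corollary 1. ∎

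### Proof of Theorem 5

Fix $\varepsilon\in(0,1)$ and put $m=\lfloor(1-\varepsilon)u/D'\rfloor$. On the pair $(P,Q)$, let arm 1 be good during the first $\lfloor T/2\rfloor$ rounds. Let $A$ be the event that arm 2 is pulled fewer than $m$ times in these rounds. We first show that $\Pr(A)\to0$.

Suppose instead that $\Pr(A)\ge\delta>0$ along a subsequence. Consider the pair $(P',P)$ with arm 2 good throughout, and put $\Delta'=\mu_{P'}-\mu_P$. Change the law of the first $m$ good rewards from $P'$ to $Q$. Under this changed law, the observations up to the $m$-th pull of arm 2 are distributed as in the original play. So $A$ again has probability at least $\delta$.

On $A$ there are at least $(1/2-o(1))T$ bad pulls. By (1) and the law of large numbers, with probability at least $\delta-o(1)$ under the changed law, the regret exceeds $\Delta'T/4$ and the log-density of the change is at most $(1-\varepsilon/2)u$. Under the true law for $(P',P)$, it follows that
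$$\Pr(\mathcal R>\Delta'T/4)\ge(\delta-o(1))e^{-(1-\varepsilon/2)u}>e^{-u}.$$
This contradicts the hypothesis, so $\Pr(A)\to0$.

Return to $(P,Q)$. By (1), the event $A'$ that the first half has regret above $(1-\varepsilon)\Delta m$ has probability $1-o(1)$. Conditionally on $A'$, the second half is played by a randomised algorithm with horizon $\lceil T/2\rceil$.

Apply Theorem 1 to this algorithm, with $L-1$ changes and level $u-1$. The corresponding arguments of $F$ are $(1-o(1))H$ and $(1-o(1))u$, and $F$ is monotone and homogeneous. So some schedule makes the regret of the second half exceed $(1-\varepsilon)F(H,u)$ with conditional probability greater than $e^{1-u}$.

Joining the two schedules takes at most one further change. With probability greater than $\Pr(A')e^{1-u}>e^{-u}$, the total regret exceeds $(1-\varepsilon)(F(H,u)+\Delta m)$. Letting $\varepsilon\to0$ completes the proof. ∎

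### Proof of Theorem 6

Use the constant schedule in which the initially preferred arm is bad, and put $p=\sqrt{L/T}$.

If at least $T/2$ rounds belong to Challenges, then $N\ge T/4-1$. Otherwise at least $\lceil T/2\rceil$ coins are tossed. With probability $1-o(1)$, the first $\lceil T/2\rceil$ coins contain at least $\sqrt{LT}/3$ successes. Each success, except possibly the last, causes a bad pull. Thus $N\ge\sqrt{LT}/4$ with probability $1-o(1)$, and (1) gives
$$q_{\mathrm{RWAB}}(u)\ge\Delta\sqrt{LT}/8 .$$

Next, let $m=\lceil u/(2p)\rceil$, so that $m\to\infty$ and $m=o(T)$. The first $m$ coins all fail with probability $(1-p)^m=e^{-(1/2+o(1))u}$, and in that case $N\ge m$. The coins are independent of the variables $c_i$. So, by (1),
$$\Pr(\mathcal R>\Delta m/2)\ge(1-o(1))e^{-(1/2+o(1))u}>e^{-u}.$$
Hence $q_{\mathrm{RWAB}}(u)\ge(\Delta u/4)\sqrt{T/L}$. Averaging the two lower bounds proves the theorem. ∎
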